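# RC-ZK: Perfect Zero Knowledge from Statistical Zero Knowledge by Rare Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-knowledge proof is *perfect* if the verifier's view can be simulated exactly, and *statistical* if it can be simulated up to negligible error. Whether the resulting classes PZK and SZK coincide is a long-standing question. We prove unconditionally that **PZK = SZK** under the original definition of Goldwasser, Micali and Rackoff, in which simulators run in expected polynomial time. Our tool comes from unbiased gradient estimation: a fast, biased procedure is combined with a slow, memory-light correction that is almost never executed. This makes any statistically hiding commitment perfectly hiding, in expected polynomial time and worst-case polynomial space. It also gives perfect zero-knowledge arguments for NP, with an expected polynomial-time prover, from any one-way function. Finally, we show that a black-box transformation of this kind cannot avoid the slow branch.

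## 1 Introduction

Zero-knowledge proofs [13] convince a verifier of a statement while showing it only what it could have generated alone. The classical examples, quadratic residuosity [13] and graph isomorphism [10], have perfect simulators, and the complexity of this notion has been studied since [5, 2]. A general theory, however, was developed only for statistical simulators. SZK is closed under complement [21], has complete problems [23, 12], and does not depend on whether the verifier is honest [11].

The transformations behind these theorems introduce small simulation errors, so they do not apply to PZK. Whether PZK = SZK, and whether PZK has the same structural properties, remained open [23, 24, 19]. Two definitions of PZK are in use. The original one [13, 10] allows the simulator expected polynomial time. A later variant [8, 24] requires strict polynomial time but lets the simulator report failure with probability 1/2. For that variant, an oracle separates PZK from SZK [3]. We settle the questions for the original definition.

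Our starting point is UFO-BLO [18], a gradient estimator for bilevel optimization. It normally returns a cheap, biased answer. With probability $q$, it recomputes the exact answer in little memory and adds the discrepancy magnified by $1/q$. The bias cancels, and the expected cost stays low if $q$ is inversely proportional to the cost of recomputation.

Two obstacles arise in zero knowledge. First, the magnified discrepancy must be realized by a legal interactive strategy that works against every verifier. Second, $q$ must be about as large as the statistical error, while computing that error takes time exponential in the size of the protocol. Raising the security parameter lowers the error but raises this cost. We overcome both obstacles by magnifying the discrepancy of *one small commitment* by a factor of 4 and using $k$ copies of it. The correction is then needed with probability $4^{-k}$, while its cost is only linear in $k$.

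We call the result a *rarely corrected* (RC) commitment. Our contributions are:

- RC commitments are perfectly hiding, inherit the binding property of the base scheme, and take expected polynomial time and worst-case polynomial space (Theorem 1).
- Every problem in SZK has a perfect zero-knowledge proof against arbitrary verifiers. The proof can be made public-coin or constant-round (Theorem 2, Corollary 1).
- One-way functions suffice for perfect zero-knowledge arguments for NP with an expected polynomial-time prover (Theorem 3).
- Exponential worst-case time is necessary for any black-box compiler with the hiding and binding guarantees of Theorem 1 (Theorem 4).

## 2 Preliminaries

We first state the problem and the published results that we use. We then describe senders by linear constraints and recall a cheap way to reduce their leakage.

### 2.1 Zero knowledge: problem statement

Let $\Pi$ be a promise problem with input $x$, and let $n=|x|$. An *interactive proof* for $\Pi$ consists of an unbounded probabilistic prover $P$ and a strict polynomial-time verifier $V$. The verifier accepts YES instances except with negligible probability. On NO instances, every prover is accepted with negligible probability. In an *argument*, the last condition is required only for polynomial-size provers.

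The protocol is *perfect zero knowledge* [13] if every polynomial-time verifier $V^*$ has an **expected polynomial-time** simulator whose output, for every YES instance and auxiliary input, has exactly the distribution of the view of $V^*$. The simulator has no failure symbol. The protocol is *statistical zero knowledge* if a negligible total variation distance is allowed.

The corresponding classes for proofs are PZK and SZK. The class HVPZK requires perfect simulation only for $V^*=V$. All our algorithms use fair coins. For a random variable $X$ we write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Fact 1** ([21, 11, 12, 23]). *SZK is unchanged if simulation is required only for the honest verifier, if the simulator must run in strict polynomial time, or both. It is closed under complement, and Statistical Difference is complete for it.*

The next fact combines $\mathrm{SZK}\subseteq\mathrm{AM}$ [2, 23], perfect completeness for AM [6], and the NP-completeness of 3-colouring.

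**Fact 2.** *For $\Pi\in\mathrm{SZK}$ there is a polynomial-time map from pairs $(x,\rho)$, with $\rho\in\{0,1\}^{\mathrm{poly}(n)}$, to graphs $G_{x,\rho}$. On YES instances, $G_{x,\rho}$ is 3-colourable for every $\rho$. On NO instances, it is 3-colourable for at most a $2^{-n}$ fraction of the strings $\rho$.*

### 2.2 Commitments

A *base commitment* is a protocol between a sender holding a bit $\sigma$ and a receiver. Both run in strict polynomial time on a common input $x$. After padding, a transcript has the form

$$c=(a_1,b_1,\dots,a_d,b_d),\qquad a_j,b_j\in\{0,1\}^\ell,$$

where the receiver sends the $a_j$ and the sender replies with the $b_j$. The sender uses $r\ge1$ coins.

An *opening* is a bit together with a string of coins. It is *valid* if it reproduces the sender's messages in $c$. This convention loses no generality: from such coins one can compute the opening prescribed by any other convention under which honest openings are always accepted.

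The *hiding error* is the largest total variation distance between the transcripts for $\sigma=0$ and $\sigma=1$, over all receivers, including unbounded ones. The scheme is *perfectly hiding* if this error is zero.

A transcript is *ambiguous* if it has valid openings to both bits. The *binding error* is the largest probability with which an unbounded sender produces an ambiguous transcript with the honest receiver. The scheme is *computationally binding* if polynomial-size senders find openings to both bits with only negligible probability.

**Fact 3** (Ong and Vadhan [22]). *Every $\Pi\in\mathrm{SZK}$ has a public-coin, constant-round base commitment with negligible hiding error on YES instances and negligible binding error on NO instances.*

**Fact 4** (Haitner et al. [15]). *If one-way functions secure against polynomial-size circuits exist, then there is a computationally binding base commitment, on input $1^n$, with negligible hiding error.*

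Throughout, $t=t(n)$ is a polynomial upper bound on $n$, $r$, $2d\ell$ and the running times of the base scheme.

### 2.3 Senders as flows

A *history* is a prefix $h=(a_1,b_1,\dots,a_j,b_j)$ with $0\le j\le d$. A *flow* is a real function $F$ on histories such that

$$F(h)=\sum_b F(h,a,b)\qquad\text{for every incomplete history $h$ and every $a$.}\tag{1}$$

Its *mass* is $F(\varnothing)$. A *strategy* is a nonnegative flow of mass 1. This is the sequence form of game theory [16].

Let $S_\sigma(h)$ be the probability that the base sender, holding $\sigma$ and fed $a_1,\dots,a_j$, answers $b_1,\dots,b_j$. Then $S_\sigma$ is a strategy with values in $2^{-r}\mathbb Z$. Against a deterministic receiver, a transcript $c$ has probability $S_\sigma(c)$ if it is consistent with that receiver, and 0 otherwise. Hence a sender is perfectly hiding exactly when its two strategies agree on all transcripts. We write

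$$D=S_0-S_1 .$$

### 2.4 XOR amplification

A standard way to reduce leakage [4, 23] is to choose uniform *shares* $\sigma_1,\dots,\sigma_k$ subject to $\sigma_1\oplus\dots\oplus\sigma_k=\sigma$, and to commit to them in parallel with independent coins. The indicator of this constraint is $\frac12\big(1+(-1)^{\sigma+\sigma_1+\dots+\sigma_k}\big)$. The resulting strategy is therefore

$$S^\oplus_\sigma(c_1,\dots,c_k)=2^{-k}\Big[\prod_{i=1}^k(S_0+S_1)(c_i)+(-1)^\sigma\prod_{i=1}^kD(c_i)\Big].\tag{2}$$

This sender is fast, but its dependence on $\sigma$ never vanishes unless $D=0$.

## 3 Rarely corrected (RC) commitments

We first build two strategies whose difference is $4D$. Define $W$ from the complete transcripts upwards:

$$W(c)=|D(c)|,\qquad W(h)=\max_a\sum_bW(h,a,b).\tag{3}$$

Define $M$ from the empty history downwards:

$$M(\varnothing)=\tfrac12,\qquad M(h,a,b)=W(h,a,b)+\mathbf 1[b=0^\ell]\Big(M(h)-\sum_{b'}W(h,a,b')\Big).\tag{4}$$

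Finally, put

$$T_\sigma=2\big(M+(-1)^\sigma D\big).\tag{5}$$

These tables have exponential size. Algorithm 1 never stores them, and recomputes each entry when it is needed.

> **Algorithm 1: Slow sender.** Input: $x$ and a bit $\sigma$.
>
> 1. If $W(\varnothing)>1/2$, answer $0^\ell$ in every round and stop.
> 2. Draw $u$ uniformly from $\{0,\dots,2^r-1\}$ and set $h:=\varnothing$.
> 3. On each message $a$, scan the replies $b$ in lexicographic order:
>    - if $u\ge2^rT_\sigma(h,a,b)$, subtract $2^rT_\sigma(h,a,b)$ from $u$ and continue;
>    - otherwise send $b$, set $h:=(h,a,b)$ and end the scan.

**Lemma 1.** *Algorithm 1 runs in time $2^{3t}\,\mathrm{poly}(t)$ and space $\mathrm{poly}(t)$. If the base hiding error on $x$ is at most $1/4$, then $T_0$ and $T_1$ are strategies, Algorithm 1 implements $T_\sigma$, and $T_0-T_1=4D$.*

The proof is in Appendix A.1. Now set

$$k=2t^2,\qquad q=4^{-k}.$$

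The RC sender usually runs XOR amplification. With probability $q$ it runs the slow sender instead, almost always on shares of the *opposite* bit.

> **Algorithm 2: RC sender.** Input: $x$ and a bit $\sigma$.
>
> 1. Draw $\xi\sim\mathrm{Bernoulli}(q)$.
> 2. If $\xi=0$, split $\sigma$ into $k$ shares and run $k$ base senders in parallel. The opening is the list of the $k$ base openings.
> 3. If $\xi=1$, draw $\zeta\sim\mathrm{Bernoulli}(q/2)$ and put $\sigma'=\sigma\oplus1\oplus\zeta$. Split $\sigma'$ into $k$ shares and run $k$ independent copies of Algorithm 1 in parallel. The opening is the invalid symbol $\bot$.

The receiver runs $k$ independent base receivers. A valid opening to $\sigma$ consists of $k$ valid base openings whose bits have parity $\sigma$.

**Theorem 1 (RC commitments).** *The RC scheme has as many rounds as the base scheme, and is public-coin if the base scheme is. Moreover:*

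1. *If the base hiding error on $x$ is at most $1/4$, the RC scheme is perfectly hiding on $x$.*
2. *An honest opening is valid with probability $1-q$.*
3. *A sender that opens an RC commitment to both bits with probability $\beta$ yields, with polynomial overhead, a sender that does so for the base scheme with probability at least $\beta/k$.*
4. *Against every receiver, the sender always uses $\mathrm{poly}(t)$ space, and its running time $X$ satisfies $\|X\|_p\le\mathrm{poly}(t)$ for all $1\le p\le t$.*

*Proof.* Let $U_\sigma$ be the strategy of Algorithm 2. Identity (2) also holds with $T_0,T_1$ in place of $S_0,S_1$. By Lemma 1, its last product then becomes $4^k\prod_iD(c_i)$. Also $\mathbb E(-1)^{\sigma'}=-(1-q)(-1)^\sigma$. Hence

$$
\begin{aligned}
2^kU_\sigma(c_1,\dots,c_k)={}&(1-q)\prod_i(S_0+S_1)(c_i)+q\prod_i(T_0+T_1)(c_i)\\
&+(-1)^\sigma(1-q)\,(1-q4^k)\prod_iD(c_i).
\end{aligned}
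$$

Since $q4^k=1$, the last term is zero. Thus $U_0=U_1$, which proves part 1. Part 2 is immediate.

For part 3, two openings with different parities disagree on some share. Place the external base receiver in a uniformly random position and simulate the other receivers.

For part 4, Lemma 1 gives the space bound and $X\le\mathrm{poly}(t)(1+\xi2^{3t})$. For $p\le t$ we have $\|\xi2^{3t}\|_p=2^{3t-4t^2/p}\le1$. ∎

**Example 1.** Suppose the base sender announces its bit with probability $1/4$ and otherwise sends a blank. Then $T_\sigma$ always announces $\sigma$. XOR amplification leaks only when all $k$ shares are announced, which happens with probability $q$. Under Algorithm 2, all shares are announced with the correct parity with probability $(1-q)q+q^2/2$. They are all announced with the wrong parity with probability $q(1-q/2)$. These two probabilities are equal.

## 4 Zero-knowledge results

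We use RC commitments in the 3-colouring protocol of Goldreich, Micali and Wigderson [10]. Let the graph $G$ have $v$ vertices. Repeat edges if necessary, so that they form a list $e_1,\dots,e_L$ whose length $L\ge2$ is a power of two. Each colour is encoded by two bits.

> **Algorithm 3: RC-ZK.** Common input: $x$ and $G$. The prover holds a proper 3-colouring $\chi$.
>
> Repeat $N=2nL$ times, sequentially:
>
> 1. $P$ draws a uniform permutation $\pi$ of the three colours, by rejection sampling. It commits in parallel to the $2v$ bits of $\pi\circ\chi$, using independent copies of Algorithm 2.
> 2. $V$ sends a uniform index $j\in\{1,\dots,L\}$.
> 3. $P$ sends the four openings for the endpoints of $e_j$.
>
> $V$ accepts if, in every repetition, the openings are valid and show two distinct colours.

The following theorems are proved in Appendix A.

**Theorem 2 (PZK = SZK).** *Let $\Pi\in\mathrm{SZK}$.*

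1. *$\Pi$ has a public-coin perfect zero-knowledge proof with completeness and soundness errors at most $2^{1-n}$. One black-box simulator works for all verifiers. It always uses polynomial space, and its running time $X$ satisfies $\|X\|_p\le\mathrm{poly}(n)$ for all $1\le p\le n$.*
2. *$\Pi$ has a constant-round perfect zero-knowledge proof with negligible errors and a black-box, expected polynomial-time simulator.*

*If also $\Pi\in\mathrm{NP}$, both provers can run in expected polynomial time given a witness.*

Fact 1 gives $\mathrm{PZK}\subseteq\mathrm{HVPZK}\subseteq\mathrm{SZK}$. The structure of SZK therefore transfers to PZK.

**Corollary 1.** *With expected polynomial-time simulators, $\mathrm{PZK}=\mathrm{HVPZK}=\mathrm{SZK}$. In particular, PZK is closed under complement, Statistical Difference is complete for it, and public coins suffice for it.*

The same construction applies to computationally binding commitments.

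**Theorem 3 (Arguments from one-way functions).** *If one-way functions secure against polynomial-size circuits exist, then every language in NP has a perfect zero-knowledge argument with negligible errors. Given a witness, the prover runs in expected polynomial time and worst-case polynomial space.*

Our last result explains why Algorithm 2 has a slow branch. Regard a pair $f=(f_0,f_1)$ of functions $\{0,1\}^r\to\{0,1\}^{r+1}$ as the one-message commitment that sends $f_\sigma(\omega)$ for uniform $\omega$.

**Theorem 4 (Necessity of the slow branch).** *Let $0<\varepsilon<1$. Let $A^f$ be the sender of a commitment scheme that uses $f$ as an oracle, and suppose it makes at most $\varepsilon2^r$ queries in every execution. If $A^f$ is perfectly hiding whenever $f$ has hiding error at most $\varepsilon$, then $A^f$ is perfectly hiding for every $f$.*

*Consequently, if honest openings fail with probability at most $\delta$, the scheme has binding error at least $1-2\delta$, even when $f$ has binding error zero.*

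## 5 Comparison to other methods for zero knowledge

Table 1 compares the guarantees. The closest earlier results concern *knowledge complexity*. Aiello, Bellare and Venkatesan [1] showed that problems in SZK have negligible perfect knowledge complexity in an averaged sense, and Sahai and Vadhan [23] sharpened such bounds for honest verifiers. Those results allow the simulator a small amount of outside help. Our simulator receives none, because the rare computation is cheap enough on average for it to perform itself.

**Table 1.** Zero-knowledge protocols and their guarantees.

| Method | Problems | Assumption | Simulation |
|---|---|---|---|
| Classical proofs [13, 10] | Specific algebraic problems | None | Perfect |
| General transformations [21, 11, 22] | SZK | None | Statistical |
| Knowledge complexity [1, 23] | SZK | None | Perfect, with outside help |
| **RC-ZK proofs (Theorem 2)** | **SZK** | **None** | **Perfect** |
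| Arguments of [20] | NP | One-way permutations | Perfect |
| Arguments of [15] | NP | One-way functions | Statistical |
| **RC-ZK arguments (Theorem 3)** | **NP** | **One-way functions** | **Perfect** |

Exactness has two costs. Our protocols have an exponentially small but nonzero completeness error. In addition, the prover of Theorem 3 is efficient in expectation, whereas the commitment senders of [20, 15] are efficient in the worst case.

## 6 Related work

**Perfect simulation.** Malka [19] obtains perfect simulation in several settings by shifting errors away from the simulation. Our protocols likewise pay for exactness with completeness error. Bouland et al. [3] prove their oracle separation for strict-time simulators using polynomial degree lower bounds. Theorem 4 is an elementary use of the polynomial method in the same spirit. Our outer protocols are those of [10] and of Goldreich and Kahan [9], used with instance-dependent commitments as in [22].

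**Distances between interactive strategies.** Dominating a difference of strategies by a multiple of a strategy, as in (3)–(4), is a classical counterpart of Gutoski's dual description of the strategy norm [14]. It is also closely related to the coupling theorem of Lanzenberger and Maurer [17]. We need an explicit version with dyadic values that is computable in polynomial space. The product identity (2) underlies the XOR lemma of [23].

**Rare exact corrections.** The Bernoulli correction and the use of recomputation to bound memory in the worst case are taken from Likhosherstov et al. [18]. Göbel et al. [7] use a rare brute-force step to turn rapidly mixing Markov chains into perfect samplers. To our knowledge, the new step here is to combine such a correction with (2), so that its probability falls exponentially in $k$ while its cost grows linearly.

## 7 Conclusion

A rarely executed exact correction removes all leakage from a statistically hiding commitment. As a result, perfect and statistical zero knowledge define the same class under the original definition, and one-way functions give perfect zero-knowledge arguments with expected polynomial-time provers. We do not resolve the version of the question with strict polynomial-time simulators. We also leave open whether Theorem 2 holds with perfect completeness.

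## References

[1] W. Aiello, M. Bellare, R. Venkatesan. Knowledge on the average: perfect, statistical and logarithmic. STOC, 1995.

[2] W. Aiello, J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *J. Comput. Syst. Sci.*, 1991.

[3] A. Bouland, L. Chen, D. Holden, J. Thaler, P. N. Vasudevan. On the power of statistical zero knowledge. FOCS, 2017.

[4] I. Damgård, J. Kilian, L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. EUROCRYPT, 1999.

[5] L. Fortnow. The complexity of perfect zero-knowledge. STOC, 1987.

[6] M. Fürer, O. Goldreich, Y. Mansour, M. Sipser, S. Zachos. On completeness and soundness in interactive proof systems. *Advances in Computing Research* 5, 1989.

[7] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.

[8] O. Goldreich. *Foundations of Cryptography, Volume 1*. Cambridge University Press, 2001.

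[9] O. Goldreich, A. Kahan. How to construct constant-round zero-knowledge proof systems for NP. *J. Cryptology*, 1996.

[10] O. Goldreich, S. Micali, A. Wigderson. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *J. ACM*, 1991.

[11] O. Goldreich, A. Sahai, S. Vadhan. Honest-verifier statistical zero-knowledge equals general statistical zero-knowledge. STOC, 1998.

[12] O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. CCC, 1999.

[13] S. Goldwasser, S. Micali, C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM J. Comput.*, 1989.

[14] G. Gutoski. On a measure of distance for quantum strategies. *J. Math. Phys.*, 2012.

[15] I. Haitner, M.-H. Nguyen, S. J. Ong, O. Reingold, S. Vadhan. Statistically hiding commitments and statistical zero-knowledge arguments from any one-way function. *SIAM J. Comput.*, 2009.

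[16] D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.

[17] D. Lanzenberger, U. Maurer. Coupling of random systems. TCC, 2020.

[18] V. Likhosherstov, X. Song, K. Choromanski, J. Davis, A. Weller. UFO-BLO: Unbiased first-order bilevel optimization. arXiv:2006.03631, 2020.

[19] L. Malka. How to achieve perfect simulation and a complete problem for non-interactive perfect zero-knowledge. TCC, 2008.

[20] M. Naor, R. Ostrovsky, R. Venkatesan, M. Yung. Perfect zero-knowledge arguments for NP using any one-way permutation. *J. Cryptology*, 1998.

[21] T. Okamoto. On relationships between statistical zero-knowledge proofs. *J. Comput. Syst. Sci.*, 2000.

[22] S. J. Ong, S. Vadhan. An equivalence between zero knowledge and commitments. TCC, 2008.

[23] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

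[24] S. Vadhan. *A Study of Statistical Zero-Knowledge Proofs*. PhD thesis, MIT, 1999.

## Appendix A: Proofs

We may assume that $n$ is sufficiently large. The verifier decides the finitely many shorter inputs from a table, without interaction.

Malformed or missing verifier messages are read as all-zero strings. A simulator first samples and fixes the coins of $V^*$, so we treat $V^*$ as a deterministic oracle. Its view is then determined by the prover's messages. Oracle calls count as single steps. Charging for a polynomial-time $V^*$ changes the bounds by a polynomial factor.

### A.1 Lemma 1

*Proof.* **The functions $T_\sigma$ are strategies.** Consider the receiver that sends, after each history, a message attaining the maximum in (3). Unfolding (3) shows that $W(\varnothing)$ is the sum of $|D(c)|$ over the transcripts consistent with this receiver. That sum is twice the total variation distance the receiver achieves. Hence $W(\varnothing)\le1/2$.

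Since $D$ is a flow, induction from the complete transcripts gives, for any $a$,

$$|D(h)|\le\sum_b|D(h,a,b)|\le\sum_bW(h,a,b)\le W(h).$$

Summing (4) over $b$ shows that $M$ is a flow. We claim that $M\ge W$. This holds at $\varnothing$. If $M(h)\ge W(h)$, then the bracket in (4) is nonnegative by (3), so $M(h,a,b)\ge W(h,a,b)$.

Thus $M\ge|D|$, and both $T_\sigma$ are nonnegative flows. They have mass 1 because $M$ has mass $1/2$ and $D$ has mass 0. Equation (5) gives $T_0-T_1=4D$.

**Algorithm 1 implements $T_\sigma$.** All values of $D$, $W$, $M$ and $T_\sigma$ lie in $2^{-r}\mathbb Z$. Fix the receiver's messages. We claim that the initial values of $u$ leading to a history $h$ correspond bijectively to the current values $0,\dots,2^rT_\sigma(h)-1$.

This is true at $\varnothing$. By (1), step 3 partitions the current range into consecutive intervals of lengths $2^rT_\sigma(h,a,b)$, and shifts the selected interval to start at zero. The claim follows by induction. Hence $h$ is produced with probability $T_\sigma(h)$.

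**Resources.** One value of $D$ is found by running the base sender on both bits and all $2^r$ coin strings. One value of $W$ is found by depth-first search over at most $2^{2d\ell}$ transcripts. One value of $M$ or $T_\sigma$ needs $O(d2^\ell)$ values of $W$ and at most one more value of $D$. Each reply needs at most $2^\ell$ values of $T_\sigma$.

The total time is at most $2^{r+2d\ell+2\ell}\,\mathrm{poly}(t)\le2^{3t}\,\mathrm{poly}(t)$. The recursion has depth $O(d)$ and stores $\mathrm{poly}(t)$ bits per level. ∎

### A.2 Theorem 2

We begin with three lemmas. The first says that unopened RC commitments have no influence on the view.

**Lemma 2.** *Suppose the base hiding error is at most $1/4$. Commit in parallel to a random bit vector $(\sigma_i)_{i\in I}$, using independent RC senders, against a deterministic receiver. For each fixed $K\subseteq I$, the joint law of the whole transcript and the openings indexed by $K$ depends on the bit vector only through the law of $(\sigma_i)_{i\in K}$.*

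*Proof.* Let $U_\sigma(c,o)$ be the probability that an RC sender holding $\sigma$, fed the receiver messages of $c$, gives the replies of $c$ and ends with opening $o$. Here $o=\bot$ is allowed. By Theorem 1, $\sum_oU_\sigma(c,o)=U(c)$ does not depend on $\sigma$.

Transcripts inconsistent with the receiver have probability zero. For a consistent transcript $(c_i)_{i\in I}$ and openings $(o_i)_{i\in K}$, the probability is

$$\mathbb E\Big[\prod_{i\in K}U_{\sigma_i}(c_i,o_i)\Big]\prod_{i\notin K}U(c_i).$$

This expression involves only the bits indexed by $K$. ∎

**Lemma 3.** *Suppose $G$ is 3-colourable and the base hiding error is at most $1/4$. Then Algorithm 3 has completeness error at most $2vNq$. It has an exact black-box simulator with the resource bounds in part 1 of Theorem 2.*

*Proof.* The honest verifier rejects only if one of the $2vN$ commitments takes the slow branch. This gives the completeness bound.

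Fix the interaction up to the start of some repetition. The simulator performs independent trials of the following form.

1. Choose a uniform index $j'$.
2. Give the endpoints of $e_{j'}$ a uniform ordered pair of distinct colours, and set all other bits to zero.
3. Commit to these bits with Algorithm 2, interacting with $V^*$.
4. If $V^*$ asks for $j'$, send the four openings and keep the trial, even if some opening is $\bot$. Otherwise erase the trial and rewind.

Fix an outcome $(c,j,o)$, where $j$ is the challenge that $V^*$ sends after the commitment transcript $c$. In the real protocol, the colours on the fixed edge $e_j$ are a uniform ordered pair of distinct colours. Apply Lemma 2 with $K$ equal to the four bits of this edge. It gives

$$\Pr[\text{a trial is kept with outcome }(c,j,o)]=\frac1L\Pr[\text{the real repetition has outcome }(c,j,o)].$$

Summing over outcomes, a trial is kept with probability exactly $1/L$. The first kept trial therefore has exactly the real distribution. Induction over the $N$ repetitions shows that the whole view is simulated exactly.

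Let $Y$ be the cost of one trial and let $1\le p\le n$. Theorem 1 and Minkowski's inequality give $\|Y\|_p\le\mathrm{poly}(n)$, where rejection sampling of the colours contributes $O(p)$. Trial $i$ is executed with probability $(1-1/L)^{i-1}$, independently of its own coins. The cost of one repetition thus has $p$-norm at most

$$\|Y\|_p\sum_{i\ge0}(1-1/L)^{i/p}\le pL\,\|Y\|_p ,$$

where we used $(1-1/L)^{1/p}\le1-1/(pL)$.

This bound holds conditionally on every past. A further application of Minkowski's inequality bounds the total cost. Discarded trials are erased, so the space is always polynomial. ∎

**Lemma 4.** *Suppose $G$ is not 3-colourable and a prover $P^*$ is accepted in Algorithm 3 with probability greater than $\exp(-n)$. Then some sender opens the base commitment to both bits with probability at least $1/(4vk)$. If $P^*$ has polynomial size, so does this sender.*

*Proof.* Fix the best coins for $P^*$. Since $(1-\frac1{2L})^N\le\exp(-n)$, there is a past after which $P^*$ passes the next repetition with probability greater than $1-\frac1{2L}$. Hardwire that past.

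Let $g$ be the probability, over the next commitment phase, that $P^*$ would answer all $L$ challenges correctly. Then

$$1-\frac1{2L}<g+(1-g)\Big(1-\frac1L\Big),$$

so $g>1/2$.

After the commitment phase, run $P^*$ on every challenge. If all answers are correct, some RC commitment is opened to both bits, since otherwise the answers would give a proper 3-colouring. One of the $2vk$ base commitments is then opened to both bits. Place the external base receiver in a uniformly random position and simulate the other receivers. ∎

*Proof of Theorem 2, part 1.* Use the base commitment of Fact 3. The verifier sends a uniform $\rho$, and the parties run Algorithm 3 on the graph $G_{x,\rho}$ of Fact 2. The prover uses the lexicographically first proper colouring.

On a YES instance, this colouring exists for every $\rho$, including one chosen by a cheating verifier. The base hiding error is at most $1/4$. Lemma 3 gives the simulator and a completeness error of at most $2vN2^{-4t^2}\le2^{-n}$.

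On a NO instance, the graph is 3-colourable with probability at most $2^{-n}$. The base binding error is negligible, and hence less than $1/(4vk)$. By Lemma 4, the acceptance probability is at most $2^{-n}+\exp(-n)\le2^{1-n}$. ∎

*Proof of Theorem 2, part 2.* Apply Facts 1 and 3 to the complement of $\Pi$. This gives a second public-coin, constant-round base commitment $\mathrm{Com}'$. It has negligible binding error on YES instances of $\Pi$ and negligible hiding error on NO instances. Put $\lambda=N\log_2L$ and use the following protocol.

1. $V$ sends $\rho$ and draws a uniform $J=(j_1,\dots,j_N)\in\{1,\dots,L\}^N$. It commits to each of the $\lambda$ bits of $J$ with $2\lambda$ independent copies of $\mathrm{Com}'$, all in parallel.
2. $P$ makes RC commitments, in parallel, to $N$ independently permuted colourings of $G_{x,\rho}$.
3. $V$ opens $J$. The prover halts unless all openings are valid and the copies of each bit agree.
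4. For every $i$, $P$ opens the endpoints of $e_{j_i}$ in the $i$-th colouring. $V$ checks them as before.

The protocol has constantly many rounds and completeness error at most $2vNq$.

**Soundness.** Fix a NO instance and a $\rho$ for which the graph is not 3-colourable. Let $B$ be the event that, for every $i$, the commitments on $e_{j_i}$ in the $i$-th colouring admit valid openings to distinct colours. Acceptance implies $B$, and $B$ is determined by $J$ and the transcript of steps 1 and 2.

Replace the verifier's commitments by commitments to zero, one at a time. There are $2\lambda^2$ of them, so $\Pr[B]$ changes negligibly. Now $J$ is independent of the transcript of steps 1 and 2.

Except with negligible probability, none of the prover's base commitments is ambiguous. In that case, each of the $N$ committed colourings has an edge that cannot be opened correctly. Therefore $\Pr[B]\le(1-1/L)^N+\mathrm{negl}(n)$, which is negligible.

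**Simulation.** Fix a YES instance. The simulator plays step 1 honestly. Conditionally on that step, let $p_J$ be the real probability that $V^*$ validly opens $J$ in step 3. By Lemma 2 with $K=\varnothing$, the transcript of step 2 has the same law whichever bits are committed. In particular, $p_J$ does not depend on those bits.

The simulator first runs step 2 with all bits zero. If $V^*$ fails to open, it outputs this view. Every such view receives exactly its real probability.

If $V^*$ opens $J$, the simulator reruns step 2 with fresh coins until $V^*$ opens this same $J$. In each rerun, the $i$-th colouring has independent uniform distinct colours on $e_{j_i}$ and zeros elsewhere. The simulator then completes step 4.

By Lemma 2, a rerun succeeds with probability $p_J$, and the successful rerun has the real distribution conditioned on $J$. The first run selects $J$ with probability $p_J$. The simulation is therefore exact.

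**Running time.** Conditionally on step 1, the expected number of reruns is

$$\sum_{J:\,p_J>0}p_J\cdot\frac1{p_J}=\#\{J:p_J>0\}.$$

A sender makes one copy of $\mathrm{Com}'$ ambiguous with probability at most $1/2$. For parallel copies, the optimal probability of making all of them ambiguous is the product of the individual optima. This follows by backward induction: averages over independent public coins factor across copies, and so do maxima over tuples of replies.

Hence some bit of $J$ can be opened both ways with probability at most $\lambda2^{-2\lambda}\le2^{-\lambda}$. Outside this event, at most one $J$ has $p_J>0$. In all cases, at most $2^\lambda$ do. The expected number of reruns is thus at most 2.

Each rerun has expected polynomial cost, uniformly in step 1 and $J$. Wald's identity, applied conditionally on step 1 and $J$, gives expected polynomial total time.

Finally, suppose $\Pi\in\mathrm{NP}$. In both parts, omit $\rho$ and use a reduction to 3-colouring that maps witnesses to colourings. The prover then runs in expected polynomial time by Theorem 1. ∎

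### A.3 Theorem 3

*Proof.* Reduce the instance and its witness to a graph and a proper colouring. Run Algorithm 3 with the base commitment of Fact 4. Lemma 3 gives completeness and perfect zero knowledge, whichever witness is used. Theorem 1 gives the prover's resource bounds.

Suppose a polynomial-size prover is accepted with probability greater than $\exp(-n)$ on NO instances of infinitely many lengths. By Lemma 4, polynomial-size senders then open the base commitment to both bits with probability at least $1/(4vk)$ on those lengths. This contradicts computational binding. ∎

### A.4 Theorem 4

*Proof.* Fix any $f=(f_0,f_1)$ and put $Q=\lfloor\varepsilon2^r\rfloor$. For $Z\subseteq\{0,1\}^r$, let $g_Z$ agree with $f_1$ on $Z$ and with $f_0$ elsewhere. The pair $f^Z=(f_0,g_Z)$ has hiding error at most $|Z|2^{-r}$.

Fix a transcript $c$. Let $\Delta(Z)$ be the difference between the values at $c$ of the two strategies of $A^{f^Z}$. For fixed sender coins and receiver messages, each oracle query reads at most one bit of the indicator vector of $Z$. Hence $\Delta$ is a multilinear polynomial of degree at most $Q$ in that vector.

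By hypothesis, $\Delta(Z)=0$ whenever $|Z|\le Q$. For $|Y|\le Q$, Möbius inversion gives the coefficient of the monomial indexed by $Y$ as

$$\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}\Delta(Z)=0 .$$

Thus $\Delta$ vanishes identically. Taking $Z=\{0,1\}^r$ and letting $c$ vary shows that $A^f$ is perfectly hiding.

The honest transcript therefore has the same law for both bits. It has a valid opening to each bit with probability at least $1-\delta$, so it is ambiguous with probability at least $1-2\delta$. This applies in particular when $f_0$ and $f_1$ have disjoint ranges, in which case $f$ has binding error zero. ∎
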